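# Wind farm control with a shared reward: the price of a common wind

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Q-learning is an appealing way to control a wind farm: each turbine observes its own yaw and the incoming wind, and learns from a shared reward. Since the wind is exogenous, showing it to every agent looks harmless. We ask what it costs, and give an exact answer for farms without wakes, where there is nothing to coordinate. A common wind makes each yaw a predictor of the other turbines' output, and Q-learning treats this prediction as an effect. We characterize the production vectors that can result. Patient, nearly greedy learners on a farm of $M$ turbines are guaranteed the output of one optimally run turbine and no more, even when the equilibrium is unique and attracting. When rewards are shared along a graph, the exact guarantee is its fractional domination number. If the wind changes with probability at most $\varepsilon$ per step, the regularizer becomes decisive. With two yaw positions, the worst loss per turbine is of order $\min(1,M/\log(1/\varepsilon))$ for the best-tuned Boltzmann policies. A logarithmic barrier reduces it to order $\min(1,M\varepsilon)$, which is optimal.

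## 1 Introduction

Independent learning is widely used in cooperative multi-agent reinforcement learning. Its natural setting is the transition-independent Dec-POMDP, in which agents move separately and are linked only by a reward.

Bizon Monroc, Bušić, Dubuc and Zhu [3] place wind farm control in this setting by giving each turbine its own yaw and a common measurement of the incoming wind. They propose two multi-scale Q-learning algorithms: *MQL*, which learns from the total production, and *NetworkMQL*, which learns from the production of a neighborhood. Their analysis is written without the wind, with a remark that it extends to this case. The quality of the limit is not studied.

In this article, we ask **how much production independent learners can lose because they all see the same wind**. To isolate this loss, we first remove the wakes. Each turbine then has a Markovian local state and a memoryless optimal policy, whatever the others do. Yet its yaw records past winds, to which the other turbines also reacted. A yaw position can thus be associated with high farm output without causing it, and a learner may give up its own production to occupy that position.

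Temporal-difference methods are known to have biased fixed points under partial observability [9, 8]. Suau, Spaan and Oliehoek [11] describe spurious correlations created by an agent's own policy, and Dietterich, Trimponias and Chen [4] study how exogenous rewards slow learning. The closest mechanism is that of Spiegler [10], who bounds the worst equilibrium loss of decision makers estimating the effect of a binary action with inadequate controls. In the multi-agent literature, Jin et al. [6] prove global convergence for separable problems when each agent learns from its own reward. Zhang et al. [12] bound the price of anarchy of games with decoupled dynamics. Such game-theoretic bounds cannot detect the present loss, since without wakes every Nash equilibrium is optimal. To our knowledge, the cost of combining a shared reward with a shared exogenous state has not been determined before.

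**Contributions of the paper**

- We give an **exact characterization of the production at equilibrium** in wake-free farms, for every nonnegative linear way of sharing rewards.
- We deduce that **MQL can lose a factor $M$ at its only equilibrium**, and that the guarantee of NetworkMQL is the **fractional domination number** of its graph.
- For slowly varying wind, we show that **Boltzmann policies need a wind persistence exponential in $M$**, while a **logarithmic barrier** attains the optimal linear dependence. The upper bounds also hold with wakes.

Section 2 sets up the model. Section 3 characterizes the production at equilibrium, and Section 4 treats slowly varying wind. The proofs are in the appendix.

## 2 Preliminaries: local learners under a common wind

### 2.1 Independent transitions with an exogenous process

The wind is a Markov chain on a finite set, with kernel $P_W$ and invariant distribution $\rho$. Agent $i\in\{1,\dots,M\}$ has a yaw $y^i$ in a finite set and observes $s^i=(y^i,w)$. It chooses among at most $N$ actions, whose availability may depend on $y^i$. Its next yaw is drawn from $P^i_y(y^i,a^i,\cdot)$, independently of the wind and of the other agents. We write $P^i=P^i_yP_W$ for the local kernel.

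**Assumption 2.1.** *Under local policies with full support, the joint process of the yaws and the wind is irreducible and aperiodic.*

Agent $i$ learns from a reward $R^i\ge0$. We call the farm *wake-free* if turbine $j$ produces $r^j(s^j,a^j)\ge0$ and

$$R^i=\sum_j C_{ij}\,r^j,\qquad C_{ii}=1,\quad C_{ij}\ge0 .$$

For MQL, every entry of the *sharing matrix* $C$ equals $1$. For NetworkMQL on a graph $\mathcal G$, $C$ is the identity plus the undirected adjacency matrix.

Let $J_i$ be the stationary mean of $r^i$ under the policies considered. Let $J_i^*$ be its maximum over all stationary state-action distributions of the local MDP $P^i$. In a wake-free farm these maxima can be attained simultaneously.

### 2.2 Equilibria of independent Q-learning

An *action rule* $\phi$ maps a vector $g$ of q-values to a distribution with full support. It is continuous and unchanged when a constant is added to $g$. Its exploration cost is

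$$e_\phi=\sup_g\big(\max_a g_a-\langle\phi(g),g\rangle\big).$$

The rules of [3] maximize $\langle p,g\rangle+\tau\nu(p)$ over distributions $p$. Taking the entropy for $\nu$ gives the *Boltzmann rule* $\phi_a(g)\propto\exp(g_a/\tau)$, with $e_\phi\le\tau\log N$. Taking $\nu(p)=\sum_a\log p_a$ gives the *barrier rule*. Its optimality condition says that $g_a+\tau/\phi_a(g)$ is constant in $a$. Averaging under $\phi(g)$, we get for $n$ available actions

$$g_a-\langle\phi(g),g\rangle=\tau\big(n-1/\phi_a(g)\big),\tag{1}$$

so that $e_\phi\le N\tau$.

Agent $i$ keeps a table $Q^i$ and plays $\pi^i(\cdot|s)=\phi(Q^i(s,\cdot))$. Put $V^i(s)=\langle\pi^i(\cdot|s),Q^i(s,\cdot)\rangle$ and fix a discount factor $\beta\in(0,1)$. After a transition to $s'$, the agent moves the visited entry towards $R^i+\beta V^i(s')$. The mean target is

$$(TQ)^i(s,a)=\hat r^i(s,a)+\beta\sum_{s'}P^i(s,a,s')V^i(s'),\qquad \hat r^i(s,a)=\mathbb E_\pi[R^i\mid s^i=s,a^i=a],\tag{2}$$

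where the expectation is stationary. The map $TQ-Q$ is the mean field of [3, Appendix A.4].

**Definition 1 (Equilibrium).** *An equilibrium is a solution of $Q=TQ$. It is attracting if $T$ is a sup-norm contraction on a ball around it.*

Equilibria exist by Brouwer's theorem, and do not depend on the learning rates or their order. Near an attracting equilibrium, the mean dynamics $\dot Q_c=\lambda_c(t)(TQ-Q)_c$ converge for all nonnegative rates with infinite integrals. Indeed, small balls are invariant, and every coordinate eventually enters a ball smaller by a fixed factor.

Our examples are *set-point farms*. They have $N$ yaw positions, the action is the next position, and rewards depend only on the current yaws and wind. For $N=2$, this is the incremental yaw kernel of [3] with out-of-range moves removed. Assumption 2.1 holds whenever the wind is irreducible and aperiodic. In a wake-free set-point farm, maximizing the expected next production is optimal for both the average and the discounted criterion, so no loss is due to discounting.

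**Lemma 1.** *In a set-point farm, equilibrium policies depend only on the wind. A profile $\pi^i(y|w)$ comes from an equilibrium if and only if $\pi^i(\cdot|w)=\phi(\beta U^i(\cdot,w))$ for all $i,w$, where*

$$U^i(y,w)=\sum_{w'}P_W(w,w')\,\hat r^i(y,w'),\qquad 
\hat r^i(y,w')=\frac{\sum_w\rho(w)P_W(w,w')\pi^i(y|w)\,f^i(y,w,w')}{\sum_w\rho(w)P_W(w,w')\pi^i(y|w)}.\tag{3}$$

*Here $f^i(y,w,w')$ is the mean of $R^i$ at wind $w'$ when $y^i=y$ and the other yaws are drawn independently from $\pi^j(\cdot|w)$.*

The agent's own policy appears in the weights of (3). This is the source of the loss.

## 3 Production at equilibrium

We start with what sharing can still guarantee. Let $D_i$ be the diameter of the local MDP: the largest, over pairs of states, of the smallest expected travel time.

**Theorem 1.** *In a wake-free farm, every equilibrium satisfies, for every $i$,*

$$J_i\le J_i^*\qquad\text{and}\qquad \sum_jC_{ij}J_j\ \ge\ \beta^{D_i}J_i^*-e_\phi .$$

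*In a set-point farm, the last right-hand side can be replaced by $J_i^*-e_\phi/\beta$.*

For patient and nearly greedy learners, this reads

$$0\le J\le J^*\le CJ.\tag{4}$$

With a constant wind, the agents are independent and $\hat r^i-r^i$ is constant. The equilibrium policies are then those obtained with $C=I$, and (4) becomes $J=J^*$. We now show that with a varying wind, nothing beyond (4) holds.

### 3.1 Tightness of the guarantee

**Theorem 2.** *Let $C$ be a sharing matrix, $\delta>0$, and $0\le x\le x^*$ in $\mathbb R^M$.*

*(a) Let $N\ge2$ and suppose $x^*-x\le(1-1/N)(C-I)x$. There is a wake-free set-point farm with $N$ positions, $5M+1$ wind states and $\|J^*-x^*\|_\infty\le\delta$ with the following property. For every $\beta\in(0,1)$ and all sufficiently small $\tau$, the Boltzmann rule has exactly one equilibrium. This equilibrium is attracting and satisfies $\|J-x\|_\infty\le\delta$.*

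*(b) Suppose only that $x^*\le Cx$. There is a wake-free set-point farm with two positions and $\|J^*-x^*\|_\infty\le\delta$ such that, for every $\beta$ and every rule with sufficiently small $e_\phi$, some equilibrium satisfies $\|J-x\|_\infty\le\delta$.*

As $N$ grows, part (a) approximates every pair allowed by (4).

In the construction, two wind states lead to a common successor, where one turbine does well after the first and badly after the second. For the other turbines, a high yaw is costly, but slightly less so in the first state. Each step upward therefore predicts good news. They all climb to the highest position, where they produce nothing and their yaw predicts nothing. This is a version of Akerlof's rat race [2], which each learner runs against itself. Part (b) uses simpler self-sustaining confounding, of the kind found in [10].

**Remark.** In [3], a local q-function is defined as a conditional expected return, and Lemma 1 there identifies it with a solution of (2). In a wake-free farm, the other agents' returns do not depend on agent $i$'s action. Equilibria defined through expected returns therefore have the same policies as our equilibria for $C=I$, and are nearly optimal in the farms of Theorem 2. Hence the identification, which is valid without wind, does not extend to a common wind.

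### 3.2 Reward decomposition and fractional domination

For the matrix $C$ of a graph $\mathcal G$, the fractional domination number is

$$\gamma_f(\mathcal G)=\min\Big\{\sum_i x_i:\ x\ge0,\ Cx\ge\mathbf 1\Big\}.$$

**Corollary 1.** *Consider NetworkMQL on wake-free set-point farms with $J_i^*=1$ for all $i$. Every equilibrium has total production at least $(1-e_\phi/\beta)\gamma_f(\mathcal G)$. For every $\delta>0$, there is such a farm whose unique low-temperature Boltzmann equilibrium has total production at most $\gamma_f(\mathcal G)+\delta$.*

*For MQL the guarantee is $1$, against an optimum of $M$. Two yaw positions already suffice for a unique equilibrium with total production below $2$.*

On a $d$-regular graph the guarantee is $M/(d+1)$. Reward decomposition thus changes what is learned, and not only how fast. For fixed $\beta$ and $\tau$, the equilibrium set is upper semicontinuous in the rewards, so the loss persists when sufficiently weak wakes are added along the edges.

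## 4 Application to wind farm control: slowly varying wind

Yaw commands can be issued faster than the wind changes. Call the wind *$\varepsilon$-slow* if $P_W(w,w)\ge1-\varepsilon$ for all $w$, where $0<\varepsilon<1$. The previous wind is then usually equal to the current one. However, a position that is rarely chosen may be occupied mostly after a change of wind, and be blamed for the farm's poor output at those times.

The resulting bias is inversely proportional to the probability of the position. By (1), this is exactly what the barrier rule compensates for. The same cancellation is used in bandit theory [1, 5, 7].

**Theorem 3.** *Consider a set-point farm with an $\varepsilon$-slow wind and any common reward $r(y^1,\dots,y^M,w)\in[0,R]$, wakes included. At every equilibrium, the increase in average reward that one agent can obtain by changing its policy is at most*

- *$(N+1)R\varepsilon$ for the barrier rule with $\tau=\beta R\varepsilon$;*
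- *$(N+1+2\log N)R/\log(1/\varepsilon)$ for the Boltzmann rule with $\tau=2\beta R/\log(1/\varepsilon)$.*

Both rates are sharp. Consider wake-free two-position set-point farms with $M$ turbines, productions in $[0,1]$, the total production as reward, and an $\varepsilon$-slow wind. Let $\mathcal L(\phi)$ be the supremum of $\frac1M\sum_i(J_i^*-J_i)$ over these farms and their equilibria.

Write $\psi(\Delta)$ for the probability that $\phi$ gives to an action whose q-value is $\Delta$ below the other. We call $\phi$ *monotone* if it treats both actions alike and $\psi$ is nonincreasing. This includes the rule of every symmetric regularizer.

**Theorem 4.** *For $M\ge40$, $0<\varepsilon\le1/8$ and every $\beta\in(0,1)$,*

$$\min\Big(\frac18,\frac{M\varepsilon}{40}\Big)\le\inf_{\phi\ \mathrm{monotone}}\mathcal L(\phi)\le3M\varepsilon,$$

*and the barrier rule satisfies the upper bound. For Boltzmann rules,*

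$$\min\Big(\frac18,\frac{M}{160\log(1/\varepsilon)}\Big)\le\inf_{\tau>0}\mathcal L(\phi_\tau)\le\frac{5M}{\log(1/\varepsilon)} .$$

A small constant loss per turbine thus requires the wind to persist for $\exp(\Theta(M))$ steps under Boltzmann policies, and for $\Theta(M)$ steps under the barrier rule.

For the barrier rule, polynomial persistence also suffices with general actuators. Suppose that $H$ uniformly random actions lead from any yaw to any yaw with probability at least $\kappa>0$. Incremental yaw control with $H+1$ positions satisfies this with $\kappa=3^{-H}$.

**Theorem 5.** *Consider a wake-free farm with such actuators, productions in $[0,1]$, the total production as reward, and an $\varepsilon$-slow wind. Let $\theta=\varepsilon^{1/(2H+1)}$ and use the barrier rule with $\tau=M\theta/(1-\beta)$. At every equilibrium and from every state, each turbine's discounted production is within*

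$$M\theta\Big(\frac{N}{(1-\beta)^2}+\frac{2H4^H}{\kappa^2(1-\beta)}\Big)$$

*of its optimum.*

## 5 Conclusion

A common wind preserves independent yaw transitions, but it turns the other agents' rewards from noise into bias. Without wakes, the inequalities (4) describe exactly how much production this can cost. Smaller neighborhoods limit the loss, and so does a logarithmic barrier when the wind is slow.

These results concern the equilibria of the mean field; we do not claim global convergence of the stochastic iterates. The examples are worst cases, and the size of the effect under physical power curves remains to be measured. We also leave open the best exponent in Theorem 5, and whether two positions suffice for the full factor $M$ at a unique equilibrium.

## A Appendix / supplemental material

### A.1 Proof of Lemma 1

Given $s^i$, the action is independent of the current reward. Equation (2) therefore becomes

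$$Q^i(y,w,a)=\hat r^i(y,w)+\beta\sum_{w'}P_W(w,w')V^i(a,w').$$

The first term does not depend on $a$, and the second does not depend on $y$. By shift invariance, $\pi^i$ depends only on $w$, and so does $V^i(y,w)-\hat r^i(y,w)$. It follows that $Q^i(y,w,a)-\beta U^i(a,w)$ does not depend on $a$.

The previous wind, the current wind and the current yaws have stationary law $\rho(w)P_W(w,w')\prod_j\pi^j(y^j|w)$. This gives (3).

Conversely, take a profile satisfying the stated condition, and let $Q^i$ be the q-function of $\pi^i$ in the MDP $(P^i,\hat r^i)$. Again $Q^i(y,w,a)-\beta U^i(a,w)$ does not depend on $a$. Hence $\phi(Q^i)=\pi^i$ and $Q=TQ$. ∎

### A.2 Proof of Theorem 1

The first inequality holds by definition of $J_i^*$. For the second, note that $\hat r^i\ge r^i\ge0$, so $V^i\ge0$. Since $V^i(s)+e_\phi\ge Q^i(s,a)$, the function $\tilde V=V^i+e_\phi/(1-\beta)$ satisfies

$$\tilde V(s)\ge r^i(s,a)+\beta\sum_{s'}P^i(s,a,s')\tilde V(s')\qquad\text{for all }s,a.\tag{5}$$

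Averaging (5) under an optimal stationary distribution gives $(1-\beta)\max\tilde V\ge J_i^*$.

By (5), $\beta^k\tilde V(s_k)$ is a supermartingale under any policy. Steer to a maximizer of $\tilde V$ in expected time at most $D_i$. Optional stopping and Jensen's inequality give $\min\tilde V\ge\beta^{D_i}\max\tilde V$.

Averaging $Q=TQ$ under the equilibrium law gives $(1-\beta)\mathbb E V^i=\mathbb ER^i=(CJ)_i$. Therefore

$$(CJ)_i+e_\phi\ge(1-\beta)\min\tilde V\ge\beta^{D_i}J_i^* .$$

In a set-point farm, (3) gives

$$\mathbb ER^i=\sum_w\rho(w)\langle\pi^i(\cdot|w),U^i(\cdot,w)\rangle.\tag{6}$$

Each inner product is at least $\max_y\sum_{w'}P_W(w,w')r^i(y,w')-e_\phi/\beta$. The $\rho$-average of these maxima is $J_i^*$. ∎

### A.3 The rat race

**Lemma 2.** *Let $n=N-1\ge1$, $q=n/N$, $0<c^+<c^-$, and $K_t\to K>Nc^-$ as $t\downarrow0$. Suppose that distributions $\pi_+,\pi_-$ on $\{0,\dots,n\}$, depending on $t$, satisfy*

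$$\pi_\pm(y)\propto\exp\Big(\frac{K_tz(y)-c^\pm y}{t}\Big),\qquad z(y)=\frac{q\pi_+(y)}{q\pi_+(y)+(1-q)\pi_-(y)} .\tag{7}$$

*Then $\pi_\pm(n)\to1$ and $z(n)\to q$. For $y<n$, $z(y)=O(\exp(-(c^--c^+)/t))$.*

*Proof.* The term $K_tz(y)$ cancels in $\pi_+(y)/\pi_-(y)$. Each unit increase of $y$ thus multiplies the odds $z/(1-z)$ by $\exp((c^--c^+)/t)$.

Take any subsequential limit of $(\pi_+,\pi_-,z)$ and put $\mu=q\pi_++(1-q)\pi_-$. In this limit:

1. If $y<n$ and $z(y)>0$, then $z(y+1)=1$.
2. $\pi_\pm$ is supported on maximizers of the score $Kz(y)-c^\pm y$.
3. $\sum_y\mu(y)z(y)=q$.

By 3 and 1, $z(n)\ge q$. Both scores at $n$ are then at least $n(K/N-c^-)>0$. By 2, $\mu$ gives no mass to positions with $z(y)=0$.

By 3, some $y$ in the support of $\mu$ has $z(y)\le q$, and we just showed that $z(y)>0$. If $y<n$, then by 1 a move to $y+1$ raises both scores by at least $K(1-q)-c^-=K/N-c^->0$. This contradicts 2.

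So $y=n$ and $z(n)=q<1$. Property 1 forces $z=0$ below $n$, and hence $\mu(n)=1$. The rate follows from the relation between the odds. ∎

### A.4 Proof of Theorem 2

Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $C,x,x^*$.

**The wind.** Let $q_+=q\in(0,1)$ and $q_-=1-q$. There is a hub $h$ and, for each $j$, five states $u_j^+,u_j^-,b_j^+,b_j^-,m_j$, which we call *test $j$*. For $\sigma\in\{+,-\}$:

- From $h$, the wind stays with probability $1/2$ and moves to $u_j^\sigma$ with probability $q_\sigma/(2M)$.
- From $u_j^\sigma$, it moves to $b_j^\sigma$ or to $m_j$, each with probability $1/2$.
- From $b_j^\sigma$ and $m_j$, it returns to $h$.

This chain is irreducible and aperiodic, with $\rho(u_j^\sigma)=q_\sigma/(4M)$.

**The productions.** Positions are $0,\dots,n$ with $n=N-1$. For constants $c_{ij}^\pm\ge0$ chosen below, set

$$r^j(y,m_j)=8Mx_j\mathbf 1_{y=n},\qquad r^j(y,b_j^-)=8M(1+\eta)x_j\mathbf 1_{y=0},\qquad r^i(y,b_j^\sigma)=8Mc_{ij}^\sigma(n-y)\quad(i\ne j).$$

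All other productions are zero. Optimizing at each $u_j^\sigma$ gives

$$J_i^*=(1+q_-\eta)x_i+n\sum_{j\ne i}\big(q_+c_{ij}^++q_-c_{ij}^-\big).\tag{8}$$

Call $i$ *active* in test $j$ if $C_{ij}x_j>0$. We will have $c_{ij}^\pm=0$ for inactive agents.

**The equilibrium equations.** We apply Lemma 1. The state $b_j^\sigma$ has a single predecessor, so

$$\hat r^i(y,b_j^\sigma)=r^i(y,b_j^\sigma)+\sum_{l\ne i}C_{il}\big\langle\pi^l(\cdot|u_j^\sigma),r^l(\cdot,b_j^\sigma)\big\rangle,\tag{9}$$

and the sum does not depend on $y$. At $m_j$ only turbine $j$ produces. Thus $\hat r^j=r^j$ there, while for $i\ne j$

$$\hat r^i(y,m_j)=8MC_{ij}x_j\big(v_-+(v_+-v_-)z(y)\big).\tag{10}$$

Here $v_\sigma=\pi^j(n|u_j^\sigma)$, and $z$ is defined as in (7) from $\pi_\sigma=\pi^i(\cdot|u_j^\sigma)$.

Up to terms independent of $y$, the values $U^i(y,u_j^\sigma)/(4M)$ are therefore

$$x_j\big(\mathbf 1_{y=n}+(1+\eta)\mathbf 1_{y=0,\,\sigma=-}\big)\quad(i=j),\qquad C_{ij}x_j(v_+-v_-)z(y)-c_{ij}^\sigma y\quad(i\ne j).\tag{11}$$

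At all other winds, and for inactive agents, $U^i$ is constant in $y$.

An action whose q-value is $\Delta$ below the best has probability at most $e_\phi/\Delta$. So if $x_j>0$ and $e_\phi\to0$, turbine $j$ chooses $n$ at $u_j^+$ and $0$ at $u_j^-$ with probability tending to one. In particular $v_+-v_-\to1$, and test $j$ contributes $(1+q_-\eta)x_j+o(1)$ to $J_j$.

**Part (a): production.** Take $q=n/N$. By hypothesis,

$$x_i^*-x_i=\lambda_iq\sum_{j\ne i}C_{ij}x_j\qquad\text{for some }\lambda_i\in[0,1].$$

Set

$$c_{ij}=\max(\lambda_i,\eta)\,C_{ij}x_j/N,\qquad c_{ij}^+=(1-2\eta)c_{ij},\qquad c_{ij}^-=(1-\eta)c_{ij}.$$

Then (8) gives $J^*=x^*+O(\eta)$.

For an active $i\ne j$, (11) yields (7) with $t=\tau/(4M\beta)$ and $K=C_{ij}x_j>Nc_{ij}^-$. By Lemma 2, agent $i$ chooses $n$ with probability tending to one, so its production in test $j$ tends to zero. This holds along any sequence of equilibria with $\tau\to0$. Hence $J=x+O(\eta)+o(1)$, uniformly over equilibria.

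**Part (a): attraction.** Fix $\eta$ and $\beta$. We show that the Jacobian satisfies $\|DT\|_\infty\le\beta+o(1)$ at every equilibrium. Call a quantity *negligible* if it is $O(\exp(-c/\tau))$ for some $c>0$. This property survives division by $\tau$.

By (11) and Lemma 2, the rows $Q^i(s,\cdot)$ are of two kinds. For an active agent at $u_j^\sigma$, one action is best by a margin bounded away from zero, and the others have negligible probability. All other rows are constant. Since

$$\frac{\partial V^i(s)}{\partial Q^i(s,a)}=\pi^i(a|s)\Big(1+\frac{Q^i(s,a)-V^i(s)}{\tau}\Big),$$

the gradient of $V^i(s)$ has $\ell^1$ norm $1+o(1)$ in both cases.

It remains to differentiate $\hat r$. Perturb the table of a single agent $l$, whose policy may now depend on its yaw. The other agents still ignore their yaws, so the actions at $u_j^\sigma$ remain independent. Formulas (9) and (10) thus remain valid with $\pi^l(\cdot|u_j^\sigma)$ replaced by

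$$\bar\pi=\sum_y\xi(y)\,\pi^l(\cdot|y,u_j^\sigma),$$

where $\xi$ is the stationary law of the yaw at that wind. At the equilibrium, $\pi^l$ does not depend on $y$, so the variation of $\xi$ has no first-order effect. All derivatives of $\log\bar\pi(a)$ are therefore $O(1/\tau)$. If $l$ is active, the derivatives of $\bar\pi$ are negligible, and so are those of $\log\bar\pi(a)$ for its best action.

Only the policies of active agents enter (9) and (10). The one term left to check is

$$dz(y)=z(y)(1-z(y))\,\big(d\log\pi_+(y)-d\log\pi_-(y)\big).$$

For $y=n$ the last factor is negligible. For $y<n$, $z(y)$ is negligible by Lemma 2. Hence $D\hat r=o(1)$ and $\|DT\|_\infty\le\beta+o(1)$. As $T$ is smooth, every equilibrium is attracting for small $\tau$.

**Part (a): uniqueness.** Let $B=\max_i\max R^i/(1-\beta)$. All equilibria have entries in $[0,B]$. The map $T$ sends the cube with entries in $[-1,B+1]$ into its interior, so $I-T$ has Brouwer degree $1$ on this cube. At each zero, $\|DT\|_\infty<1$ implies $\det(I-DT)>0$. Every zero thus has index $+1$, and there is exactly one.

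**Part (b).** Take $n=1$ and $q=1-\eta$. Choose $0\le c_{ij}\le C_{ij}x_j$ with $\sum_{j\ne i}c_{ij}=x_i^*-x_i$. Set $c_{ij}^+=(1-2\eta)c_{ij}$ and $c_{ij}^-=2C_{ij}x_j$. Again (8) gives $J^*=x^*+O(\eta)$.

For an active $i\ne j$, consider the box $\pi_+(0)\le\omega$, $\pi_-(1)\le\omega$. Choose $\omega\le\eta$ so small that $z(1)-z(0)\ge1-\eta$ on this box. By (11), the advantage of position $1$ over position $0$ is at least $(\eta-o(1))C_{ij}x_j$ at $u_j^+$, and at most $-C_{ij}x_j$ at $u_j^-$.

For small $e_\phi$, the response map therefore preserves the box and has a fixed point in it. These fixed points, one for each active pair $(i,j)$, form an equilibrium by Lemma 1. Agent $i$ produces $O(\eta)$ in each test $j\ne i$, so $J=x+O(\eta)+o(1)$. ∎

### A.5 Proof of Corollary 1

The lower bound follows from $CJ\ge(1-e_\phi/\beta)\mathbf 1$.

For the upper bound, let $x$ attain $\gamma_f(\mathcal G)$. Then $x\le\mathbf 1$, because truncating entries at $1$ preserves feasibility. Apply Theorem 2(a) with $x^*=x+(1-1/N)(\mathbf 1-x)$ and $N$ large. To obtain $J^*=\mathbf 1$ exactly, multiply all productions by a common factor close to $1$ and add a small nonnegative constant to each. After rescaling $\tau$, the equilibrium policies are unchanged.

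For MQL the graph is complete and $\gamma_f=1$. With $N=2$, take $x_i=2/(M+1)$ and $x_i^*=1$. ∎

### A.6 Proof of Theorem 3

Fix an agent and drop its index. Let $u(y,w)=\sum_{w'}P_W(w,w')f(y,w,w')$. The other agents' choices depend only on the current wind. The best average reward this agent can reach is therefore $\sum_w\rho(w)u(y_w,w)$, where $y_w$ maximizes $u(\cdot,w)$.

Put $\varepsilon_w=1-P_W(w,w)$. In the average (3) defining $\hat r(y,w)$, the term $f(y,w,w)$ has weight $\rho(w)(1-\varepsilon_w)\pi(y|w)$. By stationarity, the other weights sum to at most $\rho(w)\varepsilon_w$. Hence

$$|f(y,w,w)-\hat r(y,w)|\le\frac{R\varepsilon_w}{(1-\varepsilon_w)\pi(y|w)+\varepsilon_w}\le\frac{R\varepsilon}{\pi(y|w)} .$$

The terms $w'\ne w$ contribute at most $R\varepsilon$ to $u-U$. By (6), the agent's gain is at most

$$R\varepsilon+\sum_w\rho(w)\Big[U(y_w,w)-\langle\pi(\cdot|w),U(\cdot,w)\rangle+\frac{R\varepsilon}{\pi(y_w|w)}\Big].$$

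For the barrier rule, (1) with $g=\beta U$ shows that the bracket equals $NR\varepsilon$.

For the Boltzmann rule, $\pi\ge\exp(-\beta R/\tau)/N=\sqrt\varepsilon/N$. The bracket is then at most $2R\log N/\log(1/\varepsilon)+NR\sqrt\varepsilon$. We conclude using $\varepsilon\le\sqrt\varepsilon\le1/\log(1/\varepsilon)$. ∎

### A.7 Proof of Theorem 4

Without wakes, the gain available to agent $i$ is $J_i^*-J_i$. The upper bounds are thus Theorem 3 with $N=2$ and $R=M$. The lower bounds rest on the following lemma, which forces a safe rule to explore in inverse proportion to the gap.

**Lemma 3.** *If $\phi$ is monotone and $\mathcal L(\phi)<1/8$, then $\psi(\beta\Delta)>\min\big(1/8,\,M\varepsilon/(40\Delta)\big)$ for all $\Delta\in[1,M/40]$.*

*Proof.* Suppose that $\psi(\beta\Delta)\le p:=\min(1/8,M\varepsilon/(40\Delta))$. Note that $p\ge\varepsilon$.

Let the wind take values in $\{0,1\}$ and flip with probability $\varepsilon$. Let $\lfloor M/4\rfloor$ turbines produce $\mathbf 1_{y\ne w}$, and give them sign $\sigma_i=-1$. The others produce $\mathbf 1_{y=w}$ and have sign $+1$.

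Suppose agent $i$ selects the position opposite to the current wind with probability $p_i\in[0,p]$. Its yaw then differs from the wind with probability

$$d_i=(1-\varepsilon)p_i+\varepsilon(1-p_i)\le2p .$$

By Bayes' rule,

$$k_i:=\mathbb P(\text{flip}\mid y^i\ne w)-\mathbb P(\text{flip}\mid y^i=w)=\frac{\varepsilon(1-\varepsilon)(1-2p_i)}{d_i(1-d_i)}\ge\frac{\varepsilon}{4p}.$$

A flip lowers the mean production of the other turbines by

$$S_i=\sum_{j\ne i}\sigma_j(1-2p_j)\ge\frac34\Big(\frac{3M}4-1\Big)-\frac M4\ge\frac M4 .$$

Thus $k_iS_i\ge5\Delta/2$, and by (3)

$$U^i(w,w)-U^i(1-w,w)=(1-2\varepsilon)(\sigma_i+k_iS_i)\ge\frac34\Big(\frac{5\Delta}2-1\Big)\ge\Delta .$$

The response map therefore sends $[0,p]^M$ continuously into itself. Brouwer's theorem and Lemma 1 give an equilibrium in this cube.

There, each turbine of sign $-1$ produces $d_i\le1/4$, while its optimum is $1-\varepsilon\ge7/8$. There are at least $M/5$ such turbines, so $\mathcal L(\phi)\ge1/8$. ∎

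Now take a constant wind and $r^i=\Delta\mathbf 1_{y=0}$. This farm shows that

$$\mathcal L(\phi)\ge\Delta\,\psi(\beta\Delta)\qquad\text{for all }\Delta\in[0,1].\tag{12}$$

Lemma 3 and (12), both at $\Delta=1$, give the first lower bound.

For a Boltzmann rule with $\mathcal L<1/8$, Lemma 3 at $\Delta=M/40$ gives $\exp(-\beta M/(40\tau))>\varepsilon$. Hence $\tau/\beta>M/(40\log(1/\varepsilon))$. Apply (12) with $\Delta=\min(1,\tau/\beta)$, for which $\psi(\beta\Delta)>1/4$. This gives the second lower bound. ∎

### A.8 Proof of Theorem 5

All q-values lie in $[0,M/(1-\beta)]=[0,\tau/\theta]$. By (1), each of $n$ available actions has probability at least $1/(n+1/\theta)\ge\theta/(2n)$. Along any wind path, every $H$-step yaw transition therefore has probability at least $\alpha=\kappa(\theta/2)^H$.

Let $\mathcal W$ be the history of the stationary wind up to the present. Given the wind, the yaws evolve independently and forget their initial values geometrically. They are therefore independent given $\mathcal W$.

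Let $m_j=\mathbb E[r^j\mid\mathcal W]$, and let $\bar m_j(w)$ be the stationary production of $j$ when the wind is frozen at $w$. If the last $\ell$ wind transitions stayed at $w$, then $|m_j-\bar m_j(w)|\le(1-\alpha)^{\lfloor\ell/H\rfloor}$. Given the current wind, this run has length exactly $\ell$ with probability $P_W(w,w)^\ell(1-P_W(w,w))\le\varepsilon$. Summing over $\ell$ gives

$$\mathbb E\big[\,|m_j-\bar m_j(w)|\ \big|\ w\big]\le\varepsilon H/\alpha .$$

We also have $\mathbb P(y^i=y\mid w)\ge\alpha$. For $j\ne i$, conditional independence then yields

$$\big|\mathbb E[r^j\mid y^i=y,w,a^i]-\bar m_j(w)\big|\le\frac{\varepsilon H}{\alpha^2}=\frac{H4^H\theta}{\kappa^2}.$$

So $\hat r^i$ is the sum of $r^i$, a function of the wind alone, and an error of size at most $E=MH4^H\theta/\kappa^2$.

The function $V^i$ is the value of $\pi^i$ in the MDP $(P^i,\hat r^i)$, and $V^i+e_\phi\ge\max_aQ^i$. Hence $\pi^i$ is $e_\phi/(1-\beta)$-optimal in that MDP. A function of the wind adds the same value to every policy, and the error changes each value by at most $E/(1-\beta)$. The suboptimality for $r^i$ is therefore at most $(N\tau+2E)/(1-\beta)$, which is the stated bound. ∎
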